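\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\W}{\mathbf W}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\erel}{\epsilon_{\mathrm{rel}}}
\newcommand{\ba}{\bar\alpha}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\wt}{wt}

\title{Learning under Conflict:\\ Sharp Rates and a Forgetting Threshold for\\ Self-Distillation in Continual Reasoning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On-policy self-distillation (SD) is used to teach a language model new reasoning tasks without erasing old ones. \citet{US} proved such a guarantee in a reasoning-graph model. Their training time is exponential in the number of reasoning clusters, and they require pre-trained coverage of every correct transition and exact agreement between correlated tasks at these transitions. For the same model and algorithm, we remove both requirements and determine the worst-case rate.
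(i)~After training with total step size $S$, the optimization error is $O(H(\epsilon_2^{-1}+\log D)/S)$. Here $\epsilon_2$ is the initial probability of a hard step, $D$ is the reasoning depth, and $H$ is the sum of the inverse hint frequencies. A lower bound matches this rate, including the logarithm.
(ii)~If $L$ equally trained tasks disagree with conflict load $\varrho$, each of them ends with error $O(S^{-(1-\varrho-\varrho^2-\cdots-\varrho^L)})$. The earlier theorem concerns $\varrho=0$.
(iii)~This exponent is optimal, and once it is negative SD can forget a task completely. The critical load is $(\sqrt5-1)/2$ for two tasks and decreases to $1/2$ as $L$ grows.
\end{abstract}

\section{Introduction}
In on-policy self-distillation, a model is trained on its own rollouts to imitate a copy of itself that has seen a hint \citep{shenfeld,hubotter,zhao}. The method can forget less than supervised fine-tuning (SFT) when tasks arrive in sequence \citep{shenfeld}, although limits to this benefit have been reported \citep{wang}. A theory of SD should therefore say how long a task takes to learn and how much interference it can survive afterwards.

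\citet{US} gave a first answer. They describe chain-of-thought (CoT) reasoning as a walk on a directed acyclic graph with $K$ clusters, in which the steps between clusters initially have small probability $\epsilon_2$. Their main theorem on SD states that every task is learned and then retained through all later training.

That theorem leaves two questions open. First, its proof bounds the probability of reaching a node by a product of pre-trained probabilities. Even for a single chain of clusters, the bound is vacuous until about $\epsilon_2^{-2(K-1)}$ rollouts have been drawn. This exceeds the number needed to find a correct path by sampling the pre-trained model, so the theorem does not show that hints make learning efficient. Second, tasks with non-orthogonal inputs must agree on every shared step between clusters. Later training then never pushes against a learned step. The authors call this assumption strong, and suggest that SD may remain resistant to forgetting when conflicts are allowed. We answer both questions with matching upper and lower bounds.

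\paragraph{Summary of contributions.}
\begin{itemize}
\item We prove a last-iterate bound for SD that needs no coverage assumption and allows any bounded step sizes and any batch size (Theorem~\ref{thm:single}). On a chain of $K$ clusters, $O(K(\epsilon_2^{-1}+\log K))$ rollouts give constant error. The bound is optimal up to a constant factor (Theorem~\ref{thm:lower}).
\item Our main result extends this bound to continual learning with conflicting tasks (Theorem~\ref{thm:main}). Its conflict-free case strengthens Theorems~1 and~3 of \citet{US} by a factor exponential in $K$.
\item We show that the dependence on the conflict load is exact, which locates the threshold for catastrophic forgetting under SD for every number of tasks (Theorem~\ref{thm:threshold}).
\item We keep the assumption that a node has at most one correct exit per task, and show that retention at a polynomial rate can fail without it (Proposition~\ref{prop:multi}).
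\end{itemize}

\subsection{Related work}
\paragraph{Theory of on-policy distillation.}
The closest work is \citet{US}, whose graph model builds on \citet{kim}. We take from them the setting, the gradient formula, the one-step growth of the odds, and the observation that SD preserves interior transitions and shared exits. \citet{di} and \citet{liu} give statistical guarantees for other reverse-KL distillation procedures. \citet{nicolicioiu} show that SD with sampled demonstrations concentrates on dominant solutions. Proposition~\ref{prop:multi} turns an effect of this kind into a failure of retention.

\paragraph{Softmax dynamics and step-level feedback.}
For softmax policy gradient, the $1/t$ convergence rate and the slow escape from a small initial probability are known from \citet{meia,meib}. In general Markov decision processes, convergence can take exponential time \citep{li}. \citet{mousavi} show that process rewards avoid an exponential dependence on the response length for variants of policy gradient, under a margin condition with a unique correct response. Theorem~\ref{thm:single} establishes a phenomenon of the same kind for the unmodified SD update, with many correct paths and with hints drawn independently of the rollout. Its proof splits a failure according to the first mistake, a standard device in imitation learning \citep{ross}.

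\paragraph{Continual linear classification.}
Margins grow logarithmically under gradient descent on separable data \citep{soudry}. \citet{evron} identify weakly regularized continual classification with sequential max-margin projections, and \citet{jung} analyze gradient descent on recurring tasks. Our accounting of logit displacements is in the spirit of the projection view. Here, however, each task is seen once, the data are on-policy, and the gradient vanishes when the model is confidently wrong.

\section{Problem Setup}
\subsection{Continual learning on a CoT graph}
We use the model of \citet{US}. Let $G=(V,E)$ be a finite directed acyclic graph with maximum out-degree $\Delta$, whose nodes are partitioned into $K$ clusters. A node is a \emph{boundary node} if one of its edges leaves its cluster, and is \emph{interior} otherwise. Inter-cluster edges end at interior nodes, and a node has at most one edge into each other cluster.

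Task $\ell\in\{1,\dots,L\}$ has an input $x_\ell\in\{0,1\}^d$, an interior start $y_{\ell,0}$, and a terminal cluster $\tilde C_\ell\not\ni y_{\ell,0}$ that no edge leaves. The inputs are linearly independent and the terminal clusters are distinct. The policy is
\[
\pi_\W(v\mid u,x)\propto\exp(x^\top\W e_{u,v}),\qquad (u,v)\in E,
\]
where $\W\in\mathbb R^{d\times|E|}$ and $e_{u,v}$ is the indicator vector of the edge. A rollout for task $\ell$ starts at $y_{\ell,0}$ and stops on entering $\tilde C_\ell$ or at a sink. We write $\Pi_\ell(\W)$ for the probability that it enters $\tilde C_\ell$.

Let $\mathcal P_\ell\neq\emptyset$ be the set of \emph{correct paths}, which lead from $y_{\ell,0}$ into $\tilde C_\ell$. Let $E_\ell$ be the set of inter-cluster edges on these paths and $U_\ell$ the set of their sources. Let $M$ be the largest number of nodes that any $U_\ell$ has in one cluster. The \emph{depth} $D_\ell$ is the largest number of inter-cluster edges on a correct path. Thus $D_\ell\le|U_\ell|\le KM$, and $D_\ell<K$ if correct paths never re-enter a cluster.

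\begin{assumption}[Unique exits]\label{ass:unique}
Each $u\in U_\ell$ is the source of exactly one edge $(u,v_\ell(u))\in E_\ell$, called its exit for task $\ell$.
\end{assumption}

\paragraph{Conflicts between tasks.}
Tasks $\ell$ and $s$ \emph{conflict at $u$}, written $s\sim_u\ell$, if $u\in U_\ell\cap U_s$ and $v_\ell(u)\ne v_s(u)$. Define the \emph{conflict load} by
\begin{equation}\label{eq:load}
\varrho:=\max_{\ell}\max_{u\in U_\ell}\max\Bigl\{\sum_{s<\ell:\,s\sim_u\ell}\rho_{\ell s},\ \sum_{s>\ell:\,s\sim_u\ell}\rho_{\ell s}\Bigr\},
\qquad \rho_{\ell s}:=\frac{\langle x_\ell,x_s\rangle}{\|x_s\|_2^2}.
\end{equation}
The load is a maximum over nodes, so it does not grow with the number of nodes at which two tasks conflict. Assumption~1 of \citet{US} is our Assumption~\ref{ass:unique} together with $\varrho=0$.

\subsection{Pre-training and fine-tuning}
\paragraph{Pre-training requirements.}
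We need only the following property of the pre-trained parameter $\W^{(0)}$.

\begin{assumption}[Initial exit probability]\label{ass:init}
For some $\epsilon_2\in(0,1)$, we have $\pi_{\W^{(0)}}(v\mid u,x_\ell)\ge\epsilon_2$ for all $\ell$ and all $(u,v)\in E_\ell$.
\end{assumption}

\citet{US} impose two further conditions on the pre-trained walk, started at $y_{\ell,0}$ or at any endpoint outside $\tilde C_\ell$ of an edge in $E_\ell$. The \emph{routing} condition says that, with probability at least $1-\epsilon_1$, the walk meets a boundary node and the first one lies in $U_\ell$. The \emph{coverage} condition says that each node of $U_\ell$ in the current cluster is the first one with probability $\Omega(1/M)$. We have absorbed their constants into $\epsilon_1$ and $\epsilon_2$.

We measure accuracy against the \emph{guided walk}. It follows $\pi_{\W^{(0)}}(\cdot\mid\cdot,x_\ell)$ at interior nodes, takes the exit at each node of $U_\ell$, and is killed at every other boundary node. Let $\Pi_\ell^\star$ be the probability that it leads from $y_{\ell,0}$ into $\tilde C_\ell$. Under the routing condition,
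\begin{equation}\label{eq:floor}
\Pi_\ell^\star\ge1-D_\ell\epsilon_1\ge1-KM\epsilon_1
\end{equation}
by Lemma~\ref{lem:clean}. We call $\Pi^\star_\ell-\Pi_\ell(\W)$ the optimization error.

\paragraph{Fine-tuning settings.}
The tasks are trained in order, task $\ell$ for $n_\ell$ steps, and $\W^{[\ell]}$ denotes the parameter after task $\ell$. Each step draws $B$ independent pairs. A pair consists of a student rollout and an independent hint path $\gamma\sim\mathrm{Unif}(\mathcal P_\ell)$. If $\gamma$ leaves $u$ along an inter-cluster edge $(u,v)$, the teacher at $u$ multiplies the student's probabilities of all successors other than $v$ by $\erel\in(0,1)$ and renormalizes. Elsewhere the teacher equals the student. The loss is $\mathrm{KL}(\text{student}\,\|\,\text{teacher})$, summed along the rollout and averaged over the batch, with no gradient through the teacher or the sampling. Step $j$ is a gradient step of size $\eta_j>0$.

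By \citet[Appendix~B.2]{US}, the gradient contributed by one pair is
\begin{equation}\label{eq:grad}
(\log\erel)\sum_{(u,v)}\nabla_\W\,\pi_\W(v\mid u,x_\ell),
\end{equation}
where the sum is over the inter-cluster edges of $\gamma$ whose source the rollout visits. Define the effective step sizes and the training budget by
\[
\alpha_{\ell,j}:=\eta_j\|x_\ell\|_2^2\log(1/\erel),\qquad S_\ell:=\sum_{j=1}^{n_\ell}\alpha_{\ell,j},
\]
and fix $\ba\ge1$ with $\alpha_{\ell,j}\le\ba$ for all $\ell$ and $j$. Finally, let $h_{\ell,u}$ be the probability that the hint path contains the exit of $u$, and put
\begin{equation}\label{eq:H}
H_\ell:=\sum_{u\in U_\ell}\frac1{h_{\ell,u}},\qquad\text{so that}\qquad D_\ell\le H_\ell\le KM|\mathcal P_\ell|.
\end{equation}

\section{Main results}
All our upper bounds are expressed through
\begin{equation}\label{eq:xi}
\xi_\ell(\delta):=\frac{112\,\ba\,H_\ell}{S_\ell}\left(\frac1{\epsilon_2}+\log D_\ell+\frac{\log(3/\delta)}{B}\right),\qquad\delta\in(0,1).
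\end{equation}
The probabilities of visiting individual nodes do not appear. A rarely visited node is learned slowly, but it also rarely causes a failure, and the two effects cancel.

\subsection{Single-task learnability}
\begin{theorem}[Single-task learning without coverage]\label{thm:single}
Suppose Assumptions~\ref{ass:unique} and~\ref{ass:init} hold, and let $\W$ be obtained from $\W^{(0)}$ by $n_\ell$ SD steps on task $\ell$. With probability at least $1-\delta$,
\[
\Pi_\ell(\W)\ge\Pi_\ell^\star-\xi_\ell(\delta).
\]
\end{theorem}

\begin{proof}[Sketch of proof]
Call a path of the guided walk blocked if the product of the student's exit probabilities along it is below $1/2$. On a blocked path, the student has a constant chance of reaching a poorly learned exit and failing there. Each node admits only a bounded amount of such failures under hints. Hence the blocked paths have little weight after half of the budget. In the second half, the nodes on the other paths are visited often enough to reach their $1/S_\ell$ rate. Appendix~\ref{app:single} gives the proof.
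\end{proof}

\paragraph{Comparison with the earlier bound.}
Fix the inputs and $\erel$, write $n=n_\ell$, and let $\eta_j=\Theta(j^{-\nu})$ with $0\le\nu<1/2$. Under routing and coverage, \citet[Theorem~1 and Appendix~B.3]{US} bound the failure probability by
\[
O(KM\epsilon_1)+O\!\left(\frac{KM}{\epsilon_2^2\,\kappa\,n^{1-\nu}}\right),\qquad
\kappa=\frac{\Theta(1/M)^K\,\Theta(\epsilon_2)^{K-1}}{|\mathcal P_\ell|},
\]
once $Bn\gtrsim\kappa^{-2}\log(KM/\delta)$. Under routing alone, Theorem~\ref{thm:single} and the crude estimates \eqref{eq:floor} and \eqref{eq:H} give
\[
KM\epsilon_1+O\!\left(\frac{KM|\mathcal P_\ell|\,\bigl(\epsilon_2^{-1}+\log(KM/\delta)\bigr)}{n^{1-\nu}}\right)
\]
for every $n$. Up to the logarithm, this saves a factor $\Theta(M/\epsilon_2)^K$.

Using $H_\ell$ itself can save another exponential factor. Consider $K-1$ clusters in series, in each of which one entry node leads to $M$ boundary nodes whose exits go to the next entry. Then $|\mathcal P_\ell|=M^{K-1}$, whereas $H_\ell=(K-1)M^2$. With constant step size, $B=1$ and constant confidence, $O(KM^2(\epsilon_2^{-1}+\log K)/\varepsilon)$ rollouts give optimization error $\varepsilon$.

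\begin{theorem}[Matching lower bound]\label{thm:lower}
Fix integers $D\ge1$ and $m\ge2$, a number $\epsilon_2\in(0,1/4]$, a batch size, and effective step sizes with sum $S$. There is a single-task instance satisfying Assumptions~\ref{ass:unique} and~\ref{ass:init}, with depth $D$, $m$ correct paths, $Dm\le H\le2Dm$ and $\Pi^\star=1$, on which the output $\W$ of SD satisfies
\[
1-\Pi(\W)\ge\min\left\{\frac14,\ \frac{H}{32\,S}\Bigl(\frac1{\epsilon_2}+\log D\Bigr)\right\}
\]
with probability at least $2/3$. If $S\le Dm(\epsilon_2^{-1}+\log D)/4$, the instance also satisfies the routing and coverage conditions, and the failure probability is at least $1/4$ on the same event.
\end{theorem}

For bounded effective steps and constant confidence, the worst-case optimization error of SD is therefore of exact order $\min\{1,H(\epsilon_2^{-1}+\log D)/S\}$. The instance has $K=D+1$ and $M=2$, so $H$ is of order $KM|\mathcal P|$. Thus the remaining factor $|\mathcal P_\ell|$ in the crude bound is a real cost of sampling hints uniformly.

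\begin{remark}[Hints that follow the student]
Our upper bounds use the hint distribution only through the conditional probability $h_{\ell,u}$ that a visited node receives its hint. If the teacher instead supplies the exit at every node of $U_\ell$ that the rollout visits, the same proofs apply with $H_\ell=|U_\ell|\le KM$. The training time for a task is then polynomial in $K$, $M$ and $1/\epsilon_2$ on every graph.
\end{remark}

\subsection{Continual learning and catastrophic forgetting}
\paragraph{Retention under conflict.}
Put $\sigma_0:=0$ and
\[
\sigma_k:=\varrho+\varrho^2+\dots+\varrho^k,\qquad
\Lambda:=\Delta e^{\ba}\Bigl(1+\frac{2\max_sS_s}{\epsilon_2}\Bigr).
\]

\begin{theorem}[Learning and retention with conflicting tasks]\label{thm:main}
Suppose Assumptions~\ref{ass:unique} and~\ref{ass:init} hold, and fix a task $\ell$. With probability at least $1-\delta$, the parameter obtained after all $L$ tasks satisfies
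\begin{equation}\label{eq:main}
\Pi_\ell(\W^{[L]})\ge\Pi_\ell^\star-\Lambda^{\sigma_L}\,\xi_\ell(\delta).
\end{equation}
Moreover, on every training history, the odds against any exit of task $\ell$ grow by a factor of at most $\Lambda^{\sigma_L}$ between $\W^{[\ell]}$ and $\W^{[L]}$.
\end{theorem}

If $\varrho=0$, then $\Lambda^{\sigma_L}=1$ however long the other tasks are trained. With \eqref{eq:floor}, this gives both conclusions of Theorem~3 of \citet{US} at the optimal rate and without coverage.

Now let $\varrho>0$ and train every task for $n$ steps, where $(\eta_j)$ is bounded and $T_n:=\sum_{j\le n}\eta_j\to\infty$. For a fixed instance and confidence level, \eqref{eq:main} becomes
\begin{equation}\label{eq:exponent}
\Pi_\ell^\star-\Pi_\ell(\W^{[L]})\le O\bigl(T_n^{-(1-\sigma_L)}\bigr).
\end{equation}
All tasks are thus learned and retained when $\sigma_L<1$. This holds for every $L$ if $\varrho\le1/2$.

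\paragraph{Forgetting in SD.}
The powers of $\varrho$ arise as follows. The first task moves a logit gap by about $\log T_n$. A conflicting second task starts with a deficit of $\varrho\log T_n$, so it moves the gap by $(1+\varrho)\log T_n$. The first task feels a fraction $\varrho$ of this movement, and each further task can add one more power. The next theorem shows that this cascade occurs.

\begin{theorem}[Sharpness of the exponent and the threshold]\label{thm:threshold}
Let $L\ge2$, let $\varrho\in(0,1)$ be rational, and let $\epsilon_1,\epsilon_2\in(0,1/4]$. There is an $L$-task instance with conflict load $\varrho$ that satisfies Assumptions~\ref{ass:unique} and~\ref{ass:init} and the routing and coverage conditions, and that has a task $\ell$ with the following behavior. Train every task for $n$ steps, with any batch size and any bounded step sizes such that $T_n\to\infty$.
\begin{enumerate}
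\item[(i)] If $\sigma_L<1$, then $\Pi_\ell^\star-\Pi_\ell(\W^{[L]})=\Omega\bigl(T_n^{-(1-\sigma_L)}\bigr)$ on every training history.
\item[(ii)] If $\sigma_L>1$, then $\Pi_\ell(\W^{[\ell]})\to\Pi_\ell^\star\ge1-\epsilon_1$ in probability, but $\Pi_\ell(\W^{[L]})\to0$ uniformly over training histories.
\end{enumerate}
\end{theorem}

For binary inputs the load is always rational, and for $L\ge2$ the equation $\sigma_L=1$ has no positive rational root. The two cases are therefore exhaustive. The worst-case threshold for forgetting is the positive root of
\[
\varrho+\varrho^2+\dots+\varrho^L=1.
\]
It equals $(\sqrt5-1)/2\approx0.618$ for $L=2$, is about $0.544$ for $L=3$, and decreases to $1/2$. Above it, sparsity of the updates does not ensure retention: the instance in Theorem~\ref{thm:threshold} has conflicts at only one node.

\subsection{A theoretical implication for solution diversity}
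Suppose that a node has two exits and that both are correct for both tasks. One might expect such a node to be harmless. However, the first task may settle on one exit and barely practice what follows the other. The second task can then redirect it into the unpracticed region.

\begin{proposition}[Slow retention with two correct exits]\label{prop:multi}
For every $\epsilon_1\in(0,1/2]$ there is a two-task instance that satisfies Assumption~\ref{ass:init} with $\epsilon_2=1/2$ and the routing and coverage conditions, with the following properties. The set $U_1\cap U_2$ is a single node, and its two outgoing edges lie in $E_1\cap E_2$. For $B=1$, $\alpha_{\ell,j}=1/2$ and $n_1=n_2=n$, with probability tending to one,
\[
\Pi_1(\W^{[1]})\ge1-\epsilon_1-O(1/n),\qquad
\Pi_1(\W^{[2]})\le1-\epsilon_1-\Omega(1/\log n).
\]
\end{proposition}

\citet[Section~3.3]{US} show that a region left unvisited during training can cause failures when a rollout is restarted inside it. In Proposition~\ref{prop:multi}, SD creates such a region by itself, and a later task exposes it from the original start.

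\section{Conclusion}
We determined the worst-case learning rate of hint-based SD on a reasoning graph and the conflict load that it tolerates. Training time is governed by the hint frequencies and by the difficulty of a single step. It does not depend on the pre-trained probability of a whole solution. With equal training lengths, retention is guaranteed when $\varrho+\dots+\varrho^L<1$, and it can fail completely beyond this threshold.

\paragraph{Future work.}
Our lower bounds concern worst-case instances and the SD update, so particular instances or other algorithms may do better. It would be useful to find the threshold under optimally chosen unequal budgets, and to carry out the analogous analysis for SFT, which we have not treated.

\appendix
\section{Proofs}
We first study a single node and then prove the results in the order stated. In the constructions we specify the pre-trained policy by positive transition probabilities for each task. The inputs are linearly independent, so the equations $x_\ell^\top\W^{(0)}e_{u,v}=\log\pi(v\mid u,x_\ell)$ always have a solution \citep[Appendix~B.1]{US}.

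\subsection{Dynamics at one node}
Let $z$ be the vector of logits at a node for the task being trained, and let $\pi=\mathrm{softmax}(z)$. For a successor $v$ with indicator vector $\mathbf e_v$, put $p=\pi_v$. A \emph{local step of size $a$ toward $v$} is
\begin{equation}\label{eq:step}
z^+=z+a\,p\,(\mathbf e_v-\pi).
\end{equation}
Under Assumption~\ref{ass:unique}, Equation~\eqref{eq:grad} shows that step $j$ of task $\ell$ performs at each $u\in U_\ell$ a local step toward $v_\ell(u)$ of size
\begin{equation}\label{eq:size}
a_{u,j}=\frac{\alpha_{\ell,j}}B\sum_{b=1}^BI_{u,j,b}\in[0,\ba].
\end{equation}
Here $I_{u,j,b}$ indicates that rollout $b$ visits $u$ and that hint $b$ contains its exit. Nothing changes at other nodes. In particular, interior transitions keep their pre-trained values for all tasks. Each column of $\W$ changes by a multiple of the current input, so a change $\zeta$ in the logits of task $s$ during its training changes those of task $\ell$ by $\rho_{\ell s}\zeta$.

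Define the odds against $v$ and a potential by
\[
r:=\frac{1-p}p=\sum_{w\ne v}e^{z_w-z_v},\qquad\Psi(r):=-\log r-r.
\]
A node with one successor has $p=1$ and $r=0$ at all times, and it contributes zero to every error term below. In this subsection the node has at least two successors.

\begin{lemma}[One local step]\label{lem:step}
Let $0\le a\le\ba$ and $t:=ap(1-p)$. Then $re^{-2t}\le r^+\le re^{-t}$ and
\[
\frac{a(1-p)}{2\ba}\le\Psi(r^+)-\Psi(r)\le2a(1-p).
\]
\end{lemma}
\begin{proof}
For $w\ne v$, the gap $z_v-z_w$ increases by $ap(1-p+\pi_w)\in[t,2t]$. Hence $r^+=re^{-y}$ for some $y\in[t,2t]$, and
\[
\Psi(r^+)-\Psi(r)=y+r(1-e^{-y}).
\]
Since $1+r=1/p$, this is at most $(1+r)y\le2a(1-p)$. It is at least
\[
(1+r)(1-e^{-t})\ge\frac{t}{p(1+t)}=\frac{a(1-p)}{1+t},
\]
and $1+t\le1+\ba/4\le2\ba$.
\end{proof}

In the next two lemmas, we apply local steps of sizes $a_1,\dots,a_n\in[0,\ba]$ toward a fixed $v$. The subscript $j$ denotes the value after $j$ steps, and $A:=\sum_ja_j$. By Lemma~\ref{lem:step}, $p_j$ is nondecreasing.

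\begin{lemma}[Cumulative progress]\label{lem:progress}
The following bounds hold.
\begin{enumerate}
\item[(a)] If $p_i\ge1/2$, then $1/r_n\ge1+\frac14\sum_{j>i}a_j$.
\item[(b)] For $\theta\in(0,1)$, we have $\sum_ja_j(1-p_{j-1})\mathbf 1\{1-p_{j-1}>\theta\}\le2\ba\bigl(2r_0+\log(1/\theta)\bigr)$.
\item[(c)] $1/r_n\le1/r_0+2e^{\ba/2}A$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $t/r=ap^2$ and $2t\le\ba/2$. Lemma~\ref{lem:step}, together with $e^t\ge1+t$ and $e^{2t}\le1+2te^{2t}$, gives
\[
ap^2\le\frac1{r^+}-\frac1r\le2e^{\ba/2}a.
\]
Summation proves (a) and (c).

The indices counted in (b) form an initial segment $\{1,\dots,J\}$, which we may assume nonempty. Since $r_{J-1}\ge1-p_{J-1}>\theta$, we have $\Psi(r_{J-1})\le\log(1/\theta)$. Also $-\Psi(r_0)\le2r_0-1$. By Lemma~\ref{lem:step}, the first $J-1$ terms sum to at most $2\ba(\log(1/\theta)+2r_0-1)$. The last term is at most $\ba$.
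\end{proof}

For $w\ne v$, let $q_w:=\pi_w/(1-p)$ be the share of $w$ among the wrong successors. Then
\begin{equation}\label{eq:gap}
z_v-z_w=-\log r-\log q_w.
\end{equation}
Write $\osc\zeta:=\max_w\zeta_w-\min_w\zeta_w$.

\begin{lemma}[Total displacement]\label{lem:disp}
For every $w\ne v$, we have $q_{w,n}\ge q_{w,0}\,e^{-\ba/2}/\Delta$. The vector $\zeta:=z_n-z_0$ attains its maximum at $v$, and
\[
\osc\zeta\le\log\bigl(\Delta e^{\ba}(1+2r_0A)\bigr).
\]
\end{lemma}
\begin{proof}
One step lowers $z_w$ by $tq_w$, so
\[
q_w^+=\frac{q_we^{-tq_w}}{\sum_{w'\ne v}q_{w'}e^{-tq_{w'}}}.
\]
Put $q_*:=e^{-\ba/4}/\Delta$. We use $1-e^{-x}\ge x/(1+x)$, the Cauchy--Schwarz bound $\sum_{w'}q_{w'}^2\ge1/\Delta$, and $1+t\le e^{\ba/4}$ to get
\[
\sum_{w'\ne v}q_{w'}(1-e^{-tq_{w'}})\ge\frac t{1+t}\sum_{w'\ne v}q_{w'}^2\ge tq_*.
\]
The denominator is thus at most $1-tq_*\le e^{-tq_*}$, and $q_w^+\ge q_we^{t(q_*-q_w)}$. If $q_w\le q_*$, then $q_w^+\ge q_w$. Otherwise $q_w^+\ge q_*e^{-t}\ge e^{-\ba/2}/\Delta$. By induction, $q_{w,n}\ge\min\{q_{w,0},e^{-\ba/2}/\Delta\}$, which implies the first claim.

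Every step raises $z_v$ and lowers the other logits, so $\zeta_v\ge0\ge\zeta_w$. By \eqref{eq:gap} and Lemma~\ref{lem:progress}(c),
\[
e^{\zeta_v-\zeta_w}=\frac{r_0}{r_n}\cdot\frac{q_{w,0}}{q_{w,n}}\le\bigl(1+2e^{\ba/2}r_0A\bigr)\Delta e^{\ba/2}\le\Delta e^{\ba}(1+2r_0A).\qedhere
\]
\end{proof}

\subsection{Single-task learning under SD}\label{app:single}
\paragraph{Sketch of proof of Theorem~\ref{thm:single}.}
\begin{itemize}
\item Bound accuracy and visit probabilities by sums over paths of the guided walk (Lemma~\ref{lem:clean}).
\item Compare realized step sizes with their conditional means (Lemma~\ref{lem:mgf}).
\item Control the blocked and the open paths in two phases (Proposition~\ref{prop:core}). We allow the odds to be inflated before and after training, for later use in Theorem~\ref{thm:main}.
\end{itemize}

Fix the task and drop the index $\ell$. Call a parameter \emph{admissible} if its interior transitions are the pre-trained ones. Call a correct path \emph{clean} if it leaves each of its boundary nodes by an inter-cluster edge. These nodes lie in $U$, and there are at most $D$ of them. We write $u\in\gamma$ if $u$ is one of them. Let $\wt(\gamma)$ be the product of the pre-trained probabilities of the edges of $\gamma$ that have interior sources. The clean paths are exactly the successful trajectories of the guided walk, so $\Pi^\star=\sum_\gamma\wt(\gamma)$. All sums over $\gamma$ below are over clean paths.

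For a given parameter, let $p_u$ be the probability of the exit at $u$, let $r_u$ be the odds against it, and let $\phi_u$ be the probability that a rollout visits $u$. Put
\[
P_\gamma:=\prod_{u\in\gamma}p_u,\qquad P_{\gamma,u}:=\prod_{u'\in\gamma\text{ before }u}p_{u'}.
\]

\begin{lemma}[Clean paths]\label{lem:clean}
Every admissible $\W$ satisfies
\[
\Pi(\W)\ge\sum_\gamma\wt(\gamma)P_\gamma,\qquad\phi_u\ge\sum_{\gamma\ni u}\wt(\gamma)P_{\gamma,u}\quad(u\in U).
\]
Under the routing condition, $\Pi^\star\ge1-D\epsilon_1$.
\end{lemma}
\begin{proof}
The student follows $\gamma$ with probability $\wt(\gamma)P_\gamma$, which proves the first bound. For the second, group the clean paths through $u$ by their prefix ending at $u$. The weights in one group sum to at most the probability that the guided walk follows this prefix. The student follows the prefix with that probability multiplied by $P_{\gamma,u}$. Distinct prefixes give disjoint events.

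For the last claim, cut the guided walk at its inter-cluster edges. Suppose that a segment starts outside $\tilde C$ after $i$ crossings. The walk so far extends to a correct path, which has at least $i+1$ crossings, so $i<D$. Hence at most $D$ such segments start. Conditionally on the past, each of them fails to reach $U$ with probability at most $\epsilon_1$.
\end{proof}

Let $\F_j$ be the history after $j$ steps. The next lemma is the usual multiplicative Chernoff estimate.

\begin{lemma}[Conditional mini-batch bound]\label{lem:mgf}
Let $X_j=B^{-1}\sum_bX_{j,b}$, where the $X_{j,b}\in[0,R]$ are $\F_j$-measurable and conditionally independent given $\F_{j-1}$. For every deterministic interval $\mathcal J$ of steps,
\[
Z:=\frac BR\sum_{j\in\mathcal J}\Bigl(\tfrac12\E[X_j\mid\F_{j-1}]-X_j\Bigr)\qquad\text{satisfies}\qquad\E e^Z\le1.
\]
\end{lemma}
\begin{proof}
Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\E[e^{-X_{j,b}/R}\mid\F_{j-1}]\le\exp(-\E[X_{j,b}\mid\F_{j-1}]/(2R))$. Multiply over $b$ and apply the tower property over $j$.
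\end{proof}

\begin{proposition}[Learning with inflated odds]\label{prop:core}
Let $\Gamma\ge1$. Under Assumption~\ref{ass:unique}, train the task for $n$ steps from an admissible parameter with $r_{u,0}\le R_0:=\Gamma(\epsilon_2^{-1}-1)$ for all $u\in U$. With probability at least $1-\delta$, every admissible $\W'$ whose odds obey $r'_u\le\Gamma r_{u,n}$ for all $u\in U$ satisfies
\[
\Pi(\W')\ge\Pi^\star-\Gamma\xi(\delta).
\]
\end{proposition}
\begin{proof}
If $S<4\ba$, then $\xi(\delta)>1$ and there is nothing to prove. Otherwise let $i$ be the first index with $\sum_{j\le i}\alpha_j\ge S/2$. Then $\sum_{j>i}\alpha_j\ge S/2-\ba\ge S/4$. Put $\lambda:=\log(3/\delta)$. Since the hint and the rollout are independent, \eqref{eq:size} gives
\begin{equation}\label{eq:mean}
\E[a_{u,j}\mid\F_{j-1}]=\alpha_jh_u\phi_{u,j-1}.
\end{equation}
Call $\gamma$ \emph{blocked} at time $j$ if $P_\gamma<1/2$ after $j$ steps, and \emph{open} otherwise. Exit probabilities never decrease, so an open path stays open. The total weight $\beta_j$ of the blocked paths is therefore nonincreasing.

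\emph{Step 1: blocked paths.} Let $f(p):=(1-p)\mathbf 1\{1-p>1/(4D)\}$. For a blocked path, telescoping gives
\[
\frac12<1-P_\gamma=\sum_{u\in\gamma}P_{\gamma,u}(1-p_u)\le\sum_{u\in\gamma}P_{\gamma,u}f(p_u)+\frac14.
\]
Multiply by $\wt(\gamma)$, sum over the blocked paths, and apply Lemma~\ref{lem:clean}. At every time $j$ this yields
\begin{equation}\label{eq:front}
\sum_{u\in U}\phi_{u,j}f(p_{u,j})\ge\beta_j/4.
\end{equation}
Define
\[
X_j:=\sum_{u\in U}\frac{a_{u,j}f(p_{u,j-1})}{h_u}.
\]
Equations~\eqref{eq:mean} and~\eqref{eq:front} give the first of the following bounds, and Lemma~\ref{lem:progress}(b) gives the second. Both hold on every history:
\[
\sum_{j\le i}\E[X_j\mid\F_{j-1}]\ge\sum_{j\le i}\frac{\alpha_j\beta_{j-1}}4\ge\frac{S\beta_i}8,
\qquad
\sum_{j\le i}X_j\le2\ba H\bigl(2R_0+\log(4D)\bigr).
\]
By \eqref{eq:size}, Lemma~\ref{lem:mgf} applies to $X_j$ with $R=\ba H$ and $\mathcal J=\{1,\dots,i\}$. Markov's inequality gives $Z\le\lambda$ with probability at least $1-\delta/3$. On this event,
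\begin{equation}\label{eq:blocked}
\beta_i\le\frac{16\ba H}S\Bigl(4R_0+2\log(4D)+\frac\lambda B\Bigr).
\end{equation}

\emph{Step 2: open paths.} Let $\omega_u$ be the total weight of the paths through $u$ that are open at time $i$. Since $P_{\gamma,u}\ge P_\gamma$, Lemma~\ref{lem:clean} gives $\phi_{u,j}\ge\omega_u/2$ for all $j\ge i$. Put $A_u:=\sum_{j>i}a_{u,j}$. Let $Z_u$ be the variable of Lemma~\ref{lem:mgf} for $(a_{u,j})_{j>i}$ with $R=\ba$, and let $[Z_u]_+$ be its positive part. By \eqref{eq:mean},
\[
\frac{Sh_u\omega_u}{16}\le\frac12\sum_{j>i}\E[a_{u,j}\mid\F_{j-1}]\le A_u+\frac{\ba}B[Z_u]_+.
\]
If $\omega_u>0$, then $p_{u,i}\ge1/2$, so $r_{u,n}\le(1+A_u/4)^{-1}$ by Lemma~\ref{lem:progress}(a). Hence, for every $u$,
\[
\omega_ur_{u,n}\le\frac{16}{Sh_u}\Bigl(4+\frac{\ba}B[Z_u]_+\Bigr).
\]
The variable $\bar Z:=\sum_u[Z_u]_+/(Hh_u)$ is a convex combination with deterministic weights, and $\E e^{[Z_u]_+}\le1+\E e^{Z_u}\le2$. Jensen's inequality gives $\E e^{\bar Z}\le2$. Thus $\bar Z\le\lambda$ with probability at least $1-2\delta/3$. On this event,
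\begin{equation}\label{eq:open}
\sum_u\omega_ur_{u,n}\le\frac{16\ba H}S\Bigl(4+\frac\lambda B\Bigr).
\end{equation}

\emph{Step 3: combining the bounds.} Suppose that \eqref{eq:blocked} and \eqref{eq:open} hold, and mark quantities at $\W'$ with a prime. We have $1-P'_\gamma\le\sum_{u\in\gamma}(1-p'_u)\le\Gamma\sum_{u\in\gamma}r_{u,n}$. Use this for the paths open at time $i$, and use $1-P'_\gamma\le1$ for the others. Lemma~\ref{lem:clean} gives
\[
\Pi^\star-\Pi(\W')\le\beta_i+\Gamma\sum_u\omega_ur_{u,n}
\le\frac{16\ba H}S\Bigl(\frac{4\Gamma}{\epsilon_2}+2\log(4D)+\frac{(1+\Gamma)\lambda}B\Bigr).
\]
Since $2\log4<3\le3\Gamma/\epsilon_2$, the right-hand side is at most $\Gamma\xi(\delta)$.
\end{proof}

\begin{proof}[Main proof of Theorem~\ref{thm:single}]
Assumption~\ref{ass:init} gives $r_{u,0}\le\epsilon_2^{-1}-1$. Apply Proposition~\ref{prop:core} with $\Gamma=1$ and $\W'=\W$.
\end{proof}

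\subsection{The single-task lower bound}
\paragraph{Sketch of proof of Theorem~\ref{thm:lower}.}
\begin{itemize}
\item Place a chain of $D$ exits behind a branch taken with probability $\mu$.
\item A rollout fails at most once, which limits the growth of the total potential along the chain (Lemma~\ref{lem:step}).
\item Crossing the chain with probability $1/2$ requires a potential gain of order $D(\epsilon_2^{-1}+\log D)$.
\end{itemize}

\begin{proof}[Main proof of Theorem~\ref{thm:lower}]
Put $Q:=\epsilon_2^{-1}+\log D\ge4$ and $\mu:=\min\{1/2,\,DmQ/(8S)\}$, and take $d=1$ and $x=1$.

\emph{The instance.} The first cluster contains the start $y_0$, nodes $o_1,\dots,o_{m-1}$, boundary nodes $u_0,u_1$, and a sink. For $2\le k\le D$, cluster $k$ contains an entry $s_k$, a boundary node $u_k$, and a sink. The terminal cluster is $\{s_{D+1}\}$. The edges are
\[
y_0\to o_i\to u_0\to s_{D+1}\quad(1\le i<m),\qquad
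y_0\to u_1\to s_2\to\dots\to u_D\to s_{D+1},
\]
together with an edge from each boundary node to the sink of its cluster. Initially each exit has probability $\epsilon_2$, and $y_0\to u_1$ has probability $\mu$.

There are $m$ correct paths, the depth is $D$, and $\Pi^\star=1$. We have $h_{u_0}=1-1/m$ and $h_{u_k}=1/m$ for $k\ge1$, so $H=Dm+m/(m-1)\in[Dm,2Dm]$. The routing error is zero. If $S\le DmQ/4$, then $\mu=1/2$ and coverage holds with $M=2$.

\emph{The potential.} Write $p_{k,j}$ and $r_{k,j}$ for the values at $u_k$, and let
\[
Y:=\sum_{k=1}^D\bigl(\Psi(r_{k,n})-\Psi(r_{k,0})\bigr)\ge0.
\]
At step $j$, a rollout visits $u_k$ with probability $\mu\prod_{1\le i<k}p_{i,j-1}$. Lemma~\ref{lem:step} and \eqref{eq:mean} give
\[
\E Y\le\frac{2\mu}m\sum_j\alpha_j\,\E\sum_{k=1}^D(1-p_{k,j-1})\prod_{1\le i<k}p_{i,j-1}\le\frac{2\mu S}m,
\]
because the inner sum telescopes to at most one.

Suppose that $\prod_{k=1}^Dp_{k,n}\ge1/2$. Then $1+\sum_kr_{k,n}\le\prod_k(1+r_{k,n})\le2$. The arithmetic--geometric mean inequality gives $\prod_kr_{k,n}\le D^{-D}$, so $\sum_k\Psi(r_{k,n})\ge D\log D-1$. Moreover, $r_{k,0}=\epsilon_2^{-1}-1\ge3$ implies $-\Psi(r_{k,0})\ge\epsilon_2^{-1}$. Hence $Y\ge DQ-1\ge3DQ/4$. By Markov's inequality, this has probability at most $8\mu S/(3DmQ)\le1/3$.

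With probability at least $2/3$, therefore,
\[
1-\Pi(\W)\ge\mu\Bigl(1-\prod_{k=1}^Dp_{k,n}\Bigr)\ge\frac\mu2\ge\min\Bigl\{\frac14,\frac{HQ}{32S}\Bigr\}.\qedhere
\]
\end{proof}

\subsection{Retention under conflicting tasks}
\paragraph{Sketch of proof of Theorem~\ref{thm:main}.}
\begin{itemize}
\item Bound the displacement caused by each task by induction, and deduce bounds on the inflation of the odds (Lemma~\ref{lem:cross}).
\item Apply Proposition~\ref{prop:core} with $\Gamma=\Lambda^{\sigma_L}$.
\end{itemize}

Let $r_{\ell,u}^{[s]}$ denote the odds against $v_\ell(u)$ under the input $x_\ell$ at $\W^{[s]}$, where $\W^{[0]}:=\W^{(0)}$.

\begin{lemma}[Interference between tasks]\label{lem:cross}
On every training history, for every $\ell$ and $u\in U_\ell$,
\[
r_{\ell,u}^{[\ell-1]}\le\Lambda^{\sigma_{\ell-1}}(\epsilon_2^{-1}-1),\qquad
r_{\ell,u}^{[L]}\le\Lambda^{\sigma_L}\,r_{\ell,u}^{[\ell]}.
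\]
\end{lemma}
\begin{proof}
Fix a node $u$ with at least two successors. Let $\zeta_s$ be the change in the logits of task $s$ at $u$ during its own training, so that $\zeta_s=0$ if $u\notin U_s$. This training adds $\rho_{\ell s}\zeta_s$ to the logits of task $\ell$, where $\rho_{\ell s}\ge0$.

Let $u\in U_\ell$. If $s$ and $\ell$ do not conflict at $u$, then $\zeta_s$ attains its maximum at $v_\ell(u)$, either trivially or by Lemma~\ref{lem:disp}. The odds of task $\ell$ then do not increase. If the tasks conflict, these odds are multiplied by at most $\exp(\rho_{\ell s}\osc\zeta_s)$.

We prove the first claim by induction on $\ell$, together with
\begin{equation}\label{eq:osc}
\osc\zeta_\ell\le(1+\sigma_{\ell-1})\log\Lambda.
\end{equation}
If $u\notin U_\ell$, there is nothing to show. Otherwise, the first claim for $\ell=1$ is Assumption~\ref{ass:init}. For $\ell\ge2$, the induction hypothesis and \eqref{eq:load} show that the earlier tasks multiply the odds by at most $\Lambda^{\varrho(1+\sigma_{\ell-2})}=\Lambda^{\sigma_{\ell-1}}$, which gives the first claim. The local steps of task $\ell$ at $u$ have total size at most $S_\ell$. Lemma~\ref{lem:disp} therefore yields
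\[
e^{\osc\zeta_\ell}\le\Delta e^{\ba}\bigl(1+2S_\ell\Lambda^{\sigma_{\ell-1}}/\epsilon_2\bigr)\le\Lambda^{1+\sigma_{\ell-1}},
\]
which completes the induction.

Finally, \eqref{eq:osc} and \eqref{eq:load} show that the tasks after $\ell$ multiply its odds by at most $\Lambda^{\varrho(1+\sigma_{L-1})}=\Lambda^{\sigma_L}$.
\end{proof}

\begin{proof}[Main proof of Theorem~\ref{thm:main}]
The assertion about the odds is part of Lemma~\ref{lem:cross}. For \eqref{eq:main}, condition on the training of the first $\ell-1$ tasks. Every parameter produced by SD is admissible. By Lemma~\ref{lem:cross}, Proposition~\ref{prop:core} applies from $\W^{[\ell-1]}$ with $\Gamma=\Lambda^{\sigma_L}$, and $\W'=\W^{[L]}$ meets its hypothesis on every continuation of the history. Thus \eqref{eq:main} has conditional probability at least $1-\delta$. Taking expectations finishes the proof.
\end{proof}

\subsection{Sharpness of the conflict threshold}
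\paragraph{Sketch of proof of Theorem~\ref{thm:threshold}.}
\begin{itemize}
\item Choose inputs for which only consecutive tasks are correlated (Lemma~\ref{lem:inputs}).
\item Let odd and even tasks use different exits at a node that every rollout visits.
\item Show that \eqref{eq:osc} is attained up to a bounded term.
\end{itemize}

\begin{lemma}[A chain of inputs]\label{lem:inputs}
Let $2\le k\le L$ and let $\varrho\in(0,1)$ be rational. There are linearly independent binary vectors $x_1,\dots,x_L$ such that
\[
\rho_{s+1,s}=\varrho\ \text{ and }\ \rho_{s,s+1}\le\varrho\quad(1\le s<k),\qquad\rho_{k-1,k}=\varrho,
\]
and all other pairs of distinct vectors are orthogonal.
\end{lemma}
\begin{proof}
Let $c\ge2$ be the denominator of $\varrho$. Put $N_s:=c^s$ for $s<k$, $N_k:=N_{k-1}$, and $N_s:=1$ for $s>k$. For each $s<k$, give $x_s$ and $x_{s+1}$ a common block of $\varrho N_s$ ones, using disjoint blocks for different $s$. For $s<k$, the vector $x_s$ now has at most $\varrho(1+1/c)N_s\le(1-c^{-2})N_s<N_s$ ones. The vector $x_k$ has $\varrho N_k<N_k$ ones. Add private coordinates until $\|x_s\|_2^2=N_s$ for all $s$. Every vector has a private coordinate, so the vectors are linearly independent. The values of $\rho$ follow from \eqref{eq:load}.
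\end{proof}

\begin{proof}[Main proof of Theorem~\ref{thm:threshold}]
In case (i), let $k=L$. In case (ii), let $k$ be the least index with $\sigma_k>1$. A rational root of a monic integer polynomial is an integer, so no $\sigma_s$ equals one. In both cases $k\ge2$ and $\sigma_{k-1}<1$. Use the inputs of Lemma~\ref{lem:inputs} and put $\ell:=k-1$.

\emph{The instance.} All tasks start at $y_0$, whose only successor is a boundary node $u$ in the same cluster. The node $u$ leads to a sink in its own cluster and to the entries $v_{\rm odd}$ and $v_{\rm even}$ of two further clusters. For each task $s$, the entry with the parity of $s$ has an edge to a boundary node $u_s$ in its cluster. The node $u_s$ leads to a sink in that cluster and to the singleton terminal cluster $\tilde C_s$. Initially every inter-cluster edge has probability $\epsilon_2$ under every input, and the edge into $u_s$ has probability at least $1-\epsilon_1$ under $x_s$.

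Each task has one correct path, so Assumptions~\ref{ass:unique} and~\ref{ass:init}, routing and coverage all hold. Conflicts occur only at $u$, between tasks of opposite parity, and the load is $\varrho$. Every rollout visits $u$, and every hint contains its exit. The steps of task $s$ at $u$ are therefore deterministic, with total size $S_s=\Theta(T_n)$. All implied constants below are independent of $n$.

\emph{The cascade.} Put $\tau:=\log T_n$. For task $s\le k$, let $v$ be its exit at $u$ and let $w$ be the exit of the other parity. Let $\chi_s$ be the increase in its logit gap $z_v-z_w$ during its own training. We claim that
\begin{equation}\label{eq:cascade}
z_v-z_w=\tau+O(1)\ \text{ at the end of task $s$},\qquad\chi_s=(1+\sigma_{s-1})\tau+O(1).
\end{equation}
We use induction on $s$, with $\zeta_s$ as in Lemma~\ref{lem:cross}, $\zeta_0:=0$ and $\chi_0:=0$.

Task $s$ starts from its pre-trained logits plus $\varrho\zeta_{s-1}$. The vector $\zeta_{s-1}$ attains its maximum at $w$, so the share $q_w$ starts at no less than its pre-trained value, which exceeds $\epsilon_2$. By Lemma~\ref{lem:disp}, $q_w\ge\epsilon_2e^{-\ba/2}/\Delta$ throughout task $s$. Equation~\eqref{eq:gap} then shows that
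\[
z_v-z_w=-\log r+O(1)\qquad\text{throughout task }s.
\]
The pre-trained gap is zero, so the gap at the start of task $s$ is $-\varrho\chi_{s-1}=-\sigma_{s-1}\tau+O(1)$. Hence $r_0=\Theta(T_n^{\sigma_{s-1}})$. As $0\le\sigma_{s-1}<1$, we have $r_0=o(T_n)$ and $1/r_0=O(1)$.

By Lemma~\ref{lem:progress}(b) with $\theta=1/2$, the steps taken while $p<1/2$ have total size at most $4\ba(2r_0+\log2)=o(T_n)$. Parts (a) and (c) of that lemma now give $1/r_n=\Theta(T_n)$. The final gap is thus $\tau+O(1)$, and subtracting the initial gap proves \eqref{eq:cascade}.

\emph{The effect on task $\ell$.} Among the later tasks, only task $k$ is correlated with $\ell$, and $\rho_{\ell k}=\varrho$. At $\W^{[L]}$, the gap between the exit of task $\ell$ and the other exit is therefore
\[
g=\tau-\varrho\chi_k+O(1)=(1-\sigma_k)\tau+O(1).
\]
The exit has probability at most $(1+e^{-g})^{-1}$. The only correct path uses this exit and has weight $\Pi^\star_\ell\ge1-\epsilon_1$, so
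\[
\Pi_\ell(\W^{[L]})\le\frac{\Pi^\star_\ell}{1+e^{-g}}.
\]
In case (i), $e^{-g}=\Theta(T_n^{-(1-\sigma_L)})$, which gives the stated lower bound. In case (ii), $g\to-\infty$, so the accuracy tends to zero.

Finally, apply Theorem~\ref{thm:main} to the first $\ell$ tasks. Their load is at most $\varrho$, and $\sigma_\ell<1$. Together with $\Pi_\ell(\W^{[\ell]})\le\Pi_\ell^\star$, this shows that $\Pi_\ell(\W^{[\ell]})\to\Pi_\ell^\star$ in probability.
\end{proof}

\subsection{Two correct exits}
\paragraph{Sketch of proof of Proposition~\ref{prop:multi}.}
\begin{itemize}
\item After a change of variable, compare the logit gap at the shared node with a biased random walk.
\item Show that task 1 takes the second exit only $O(\log n)$ times.
\item Show that task 2 redirects task 1 to that exit.
\end{itemize}

\begin{proof}[Main proof of Proposition~\ref{prop:multi}]
\emph{The instance.} Take $x_1=(1,1,1,1,0)$ and $x_2=(1,1,1,0,1)$, so that $\rho_{12}=\rho_{21}=3/4$. The common start leads only to a boundary node $u$ in its cluster. The successors of $u$ are the entries $v_1,v_2$ of two other clusters. The cluster of $v_c$ contains boundary nodes $u_{c,1},u_{c,2}$ and a sink. From $v_c$ to $u_{c,s}$ there are three disjoint interior routes if $c=s$, and one otherwise. The node $u_{c,s}$ leads to the sink and to the singleton cluster $\tilde C_s$. Under $x_s$, the pre-trained walk from $v_c$ reaches $u_{c,s}$ with probability $1-\epsilon_1$. Every inter-cluster edge initially has probability $1/2$.

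The structural claims follow by inspection. If $p_c$ denotes the exit probability at $u_{c,1}$ under $x_1$, then
\begin{equation}\label{eq:two}
\Pi_1(\W)=(1-\epsilon_1)\sum_{c=1}^2\pi_\W(v_c\mid u,x_1)\,p_c.
\end{equation}

\emph{The shared node.} During task $s$, let $g_j$ be the gap $z_{v_s}-z_{v_{3-s}}$ under $x_s$ after $j$ steps. Put $F(g):=2g+2\sinh g$, so that $F'(g)=2+2\cosh g=1/(\pi_{v_1}\pi_{v_2})$. By \eqref{eq:grad}, each step is a local step of size $1/2$ toward the hinted exit. Hence
\[
g_j=g_{j-1}\pm1/F'(g_{j-1}),
\]
where the signs are independent and are positive with probability $3/4$. For each task, couple all values of $n$ through one infinite sequence of hints.

We have $F'\ge4$ and $|F''|\le F'$. By the mean value theorem, $|F(g_j)-F(g_{j-1})|\in[e^{-1/4},e^{1/4}]$. Moreover, $\frac34e^{-1/4}-\frac14e^{1/4}>\frac14$. The strong law of large numbers gives an almost surely finite $j_0\ge1$, depending only on the hints, such that for both tasks
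\begin{equation}\label{eq:walk}
j/4\le F(g_j)-F(g_0)\le2j\qquad(j\ge j_0).
\end{equation}
Condition on the hints from now on. It suffices to prove that the conditional probability of the conclusion tends to one almost surely.

\emph{Task 1.} Here $g_0=0$, so $g_n=\log n+O(1)$. Since $F(g)\le2e^g$ for $g\ge0$, Equation~\eqref{eq:walk} gives $g_j>0$ and $\pi(v_2\mid u,x_1)\le e^{-g_j}\le8/j$ for $j\ge j_0$. Given the hints, the gaps $g_j$ are deterministic, so the rollouts up to their second boundary node are independent across steps.

After step $j_0$, each rollout visits $u_{1,1}$ with probability at least $1/4$, and asymptotically $3/4$ of the hints contain its exit. With probability tending to one, $u_{1,1}$ therefore receives at least $n/8$ steps of size $1/2$. Lemma~\ref{lem:progress}(a) gives $1-p_1\le64/n$, and \eqref{eq:two} proves the first bound.

The number of rollouts through $v_2$ has mean and variance at most $j_0+8(1+\log n)$. By Chebyshev's inequality, it is at most $9\log n$ with probability tending to one. Lemma~\ref{lem:progress}(c) with $\ba=1$ then gives $1-p_2\ge(2+15\log n)^{-1}$.

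\emph{Task 2.} The node $u_{2,1}$ is not in $U_2$, so $p_2$ does not change. Task 2 starts with $g_0=-\frac34\log n+O(1)$, and hence $|F(g_0)|=O(n^{3/4})$. By \eqref{eq:walk}, it ends with $g_n=\log n+O(1)$, an increase of $\frac74\log n+O(1)$. Under $x_1$, the final gap $z_{v_1}-z_{v_2}$ is therefore
\[
\log n-\frac34\cdot\frac74\log n+O(1)=-\frac5{16}\log n+O(1).
\]
For large $n$, task 1 thus takes $v_2$ with probability at least $1/2$. Equation~\eqref{eq:two} gives
\[
\Pi_1(\W^{[2]})\le(1-\epsilon_1)\Bigl(1-\frac{1-p_2}2\Bigr)\le1-\epsilon_1-\frac1{8+60\log n}.\qedhere
\]
\end{proof}

\end{document}
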